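# LOWER BOUNDS ON THE COST OF INVERSE-FREE NEWTON'S METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound from below the cost of computing the iterates of inverse-free Newton's method exactly from the values of a function and of its Jacobi matrix. For a class of systems of $N$ equations with tridiagonal Jacobi matrices, $k\ge2$ steps require in the worst case $\Omega(kN\min\{k,N\})$ multiplications and divisions, whereas $5kN$ suffice for classical Newton's method. For dense Jacobi matrices and $k\ge2\log_2N$, the worst-case cost per step has the exponent of matrix multiplication. When the matrices are accessible only through products with vectors, we find the exact number of products that a deterministic algorithm needs for generic data.

**Keywords** Newton's method, Ulm's method, approximate inverse, arithmetic complexity, degree bound.

**MSC(2010)** 65H10, 65Y20, 68Q17.

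## 1. Introduction

Massalski and Nockowska-Rosiak [11] compared two methods for finding a zero of $f:\mathbb R^N\to\mathbb R^N$: classical Newton's method

$$x_{j+1}=x_j-(f'(x_j))^{-1}f(x_j)\tag{1.1}$$

and inverse-free Newton's method

$$\begin{cases}Y_{j+1}=2Y_j-Y_jJ_jY_j,\\ x_{j+1}=x_j-Y_{j+1}b_j,\end{cases}\qquad J_j=f'(x_j),\quad b_j=f(x_j).\tag{1.2}$$

They proved local convergence of Eq. (1.2) with at least quadratic order and tested the initial matrices

$$Y_1=J_1^{-1}\qquad\text{and}\qquad Y_1=\frac{J_1^T}{\|J_1\|_1\|J_1\|_\infty}.\tag{1.3}$$

The recurrence goes back to Ulm [18]. See also Hald [8] and, for the scalar case, Blanchard and Chamberland [2].

In the experiments of [11] with Broyden's tridiagonal function [3], the two matrix products in Eq. (1.2) made the method unprofitable for large $N$. The authors therefore proposed to unroll the recurrence without forming the matrices $Y_j$. This gives the same iterates, at the price of $2^{j+1}-1$ matrix-vector products in step $j$. We ask how much any reorganization of the computation can save.

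We call $J_j,b_j$, $1\le j\le k$, the *data*, and

$$u_j:=Y_{j+1}b_j=x_j-x_{j+1}$$

the *corrections*. An implementation has to produce all corrections, because $f$ is evaluated at every iterate. It need not produce any $Y_j$. We give it all the data in advance, which can only lower its cost.

In Sections 2 and 3 we assume $J_1=I$. Then both choices in Eq. (1.3) give $Y_1=Y_2=I$, so our worst-case bounds apply to both. The corrections are then polynomials in the remaining data.

**Definition 1.1** ([5]). For a finite family $P$ of complex polynomials, $L(P)$ is the least number of multiplications and divisions in a straight-line program computing $P$ from the variables and complex constants. Additions and multiplications by constants are free.

Let $L_{\rm tri}(N,k)$ be this number for the coordinates of $u_1,\dots,u_k$ when $J_2,\dots,J_k$ are tridiagonal. The data consist of fewer than $4kN$ numbers. Our main result is that, nevertheless,

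$$L_{\rm tri}(N,k)\ge2^{-14}\,kN\min\{k,N\}\qquad(k\ge2).$$

The bound needs no unproved hypothesis, and it persists for functions whose Jacobi matrices are everywhere close to $I$. For such functions $k$ steps of Eq. (1.1) cost at most $5kN$. Avoiding the inverse thus increases the worst-case cost by a factor of order at least $\min\{k,N\}$.

We know of no earlier lower bounds of this kind for Eq. (1.2). Kung [10] used degrees to relate the order of a scalar iteration to the cost of one step. Our tool is Strassen's degree bound [14], which he applied in [16] to the sequence of quotients in Euclid's algorithm. The difficulty here is to find enough degree. For fixed nonsingular $J$, the map $Y\mapsto2Y-YJY$ is conjugate to matrix squaring, whose topological degree is only $2^N$ (see [7] for the degree growth of such maps). We show that varying tridiagonal matrices produce degree growth $2^{\Omega(N^2)}$ per step. The weights in Lemma 2.1 are a cyclic variant of those in Strassen's degeneration of matrix multiplication to independent products [17].

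For dense matrices we use an idea of Potechin and Shallit [12], who reduced triangle detection to one entry of a matrix power by means of shifts. We combine it with an embedding of one independent matrix product per step. Lower bounds on the number of matrix-vector products needed to solve one linear system approximately are given in [6]. Our count concerns exact iterates and is sharp for every $N$ and $k$.

Section 2 contains the proof of the main result. In Section 3 we compare the costs of the two methods for tridiagonal and for dense Jacobi matrices. In Section 4 we determine when the unrolled scheme of [11] is optimal.

## 2. A lower bound for tridiagonal Jacobi matrices

We begin by recalling the degree bound in the form that we need.

**Theorem 2.1** ([9, 14]; [5, Chapter 8]). *Let $P:\mathbb C^a\to\mathbb C^b$ be a polynomial map, $V\subset\mathbb C^a$ an affine subspace, and $\pi$ an affine map on $\mathbb C^b$. Let $\Gamma$ be the Zariski closure of $\pi(P(V))$. Then the intersection of $\Gamma$ with any affine subspace has at most $2^{L(P)}$ isolated points.*

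Indeed, the graph of $P$ has degree at most $2^{L(P)}$. The sum of the degrees of the irreducible components does not increase under affine sections or closures of affine images.

A polynomial map is *dominant* if its image is Zariski dense or, equivalently, if its derivative is surjective at some point. For $F:\mathbb C^p\to\mathbb C^p$, a solution of $F(z)=w$ is *regular* if $F'(z)$ is nonsingular. Regular solutions persist under small locally uniform holomorphic perturbations.

If $F$ is dominant, the generic points $w$ all have the same number of preimages, and these are regular. This number is the *topological degree* of $F$. It bounds the number of regular preimages of any point, and it is multiplicative under composition.

We write $M_n$ for the space of complex $n\times n$ matrices, $e_i$ for the unit vectors, and

$$S_T(Y):=2Y-YTY.$$

**Lemma 2.1.** *For every $n\ge1$ there is a diagonal matrix $E\in M_n$ with positive diagonal such that the map $Z\mapsto Z^2+EZEZE$ on $M_n$ is dominant and has topological degree at least $2^{n^2/3}$.*

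**Proof.** Use indices $i,j,l\in\{0,\dots,n-1\}$ and put

$$s_i=i-\frac{n-1}3,\qquad\sigma=s_i+s_j+s_l=i+j+l-(n-1).$$

For $\varepsilon>0$ let $E_{ii}=\varepsilon^{n^2/3-2ns_i}$, and substitute $Z_{ij}=\varepsilon^{2s_is_j+s_j^2}z_{ij}$. Since $E_{ii}E_{jj}E_{ll}=\varepsilon^{n^2-2n\sigma}$, we get

$$\varepsilon^{s_i^2+2s_is_l}\,(Z^2+EZEZE)_{il}=\sum_j\left(\varepsilon^{\sigma^2}+\varepsilon^{(\sigma-n)^2}\right)z_{ij}z_{jl}.\tag{2.1}$$

The integer $\sigma$ lies strictly between $-n$ and $2n$. For each $(i,l)$ exactly one $j$ makes it divisible by $n$, and then $\sigma\in\{0,n\}$. As $\varepsilon\to0$, the right-hand side of Eq. (2.1) tends to $z_{ij}z_{jl}$ with this $j$.

Define $\theta(i,j)=(j,l)$, where $i+j+l\equiv n-1\pmod n$. This is a permutation of the $n^2$ pairs, and $\theta^3$ is the identity. Up to the order of its components, the limit map is

$$z\mapsto(z_pz_{\theta(p)})_p.$$

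Every array of signs that is constant on the orbits of $\theta$ is mapped to $(1,\dots,1)$. There are at least $2^{n^2/3}$ such arrays. At each of them, a vector $h$ in the kernel of the derivative satisfies $h_{\theta(p)}=-h_p$ for all $p$. Applying this three times gives $h=0$.

These solutions are therefore regular and persist for small $\varepsilon>0$. The rescalings in Eq. (2.1) are invertible, so the lemma follows. □

Next we show that four tridiagonal steps simulate this map, up to conjugation and a limit.

**Lemma 2.2.** *For all $n,r\ge1$ there are tridiagonal matrices $T_1,\dots,T_{4r}\in M_{4n}$ such that the graph of*

$$\Psi=S_{T_{4r}}\circ\dots\circ S_{T_1}:M_{4n}\to M_{4n}$$

*meets some affine subspace in at least $2^{rn^2/3}$ isolated points.*

**Proof.** Let $\mathcal A\subset M_{2n}$ be the algebra of $2\times2$ block matrices whose four blocks are diagonal. Call a matrix *admissible* if it has the form

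$$T=\begin{bmatrix}\alpha&0\\ \tau C&\beta\end{bmatrix},\qquad\alpha,\beta\in\mathcal A,\quad\tau\in\mathbb C,\quad C=\begin{bmatrix}0&I_n\\0&0\end{bmatrix}.$$

As a $4\times4$ block matrix, $T$ is block tridiagonal and every block is diagonal. Listing the coordinates in the order $i,\,n+i,\,2n+i,\,3n+i$ for $i=1,\dots,n$ makes all admissible matrices tridiagonal at once. So it is enough to find admissible $T_j$.

For $\eta\ne0$ let $\gamma_\eta(Y)=GYG^{-1}$, where $G=\operatorname{diag}(I_{2n},\eta I_{2n})$. These maps form a group, preserve admissibility, and satisfy

$$S_T\circ\gamma_\eta=\gamma_\eta\circ S_{\gamma_\eta^{-1}(T)}.\tag{2.2}$$

For invertible $A,B\in\mathcal A$ and $X\in M_{2n}$, write

$$[A,B;X]=\begin{bmatrix}A&X\\0&B\end{bmatrix}.$$

We use two kinds of steps.

*Linear step.* Let $a,d\in\mathcal A$, with $I+a$ and $I+d$ invertible. The choice $\alpha=A^{-1}(I-a)$, $\beta=(I-d)B^{-1}$, $\tau=0$ gives

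$$S_T([A,B;X])=[(I+a)A,\;B(I+d);\;aX+Xd].\tag{2.3}$$

*Quadratic step.* The choice $\alpha=A^{-1}$, $\beta=B^{-1}$, $\tau=-\eta$ gives

$$\gamma_\eta S_T([A,B;X])=\begin{bmatrix}A+\eta XCA&XCX\\ \eta^2BCA&B+\eta BCX\end{bmatrix}\longrightarrow[A,B;XCX]\tag{2.4}$$

as $\eta\to0$, locally uniformly in $X$.

In both steps $T$ is independent of $X$. The resulting diagonal blocks are again invertible elements of $\mathcal A$, independent of $X$.

For $Z\in M_n$ put

$$X(Z)=\begin{bmatrix}0&0\\Z&0\end{bmatrix},\qquad\iota(Z)=[I,I;X(Z)].$$

Take $E$ from Lemma 2.1 and make the following four steps, starting from $X(Z)$.

1. The linear step with $a=\begin{bmatrix}0&I\\0&E\end{bmatrix}$ and $d=C$ gives $\begin{bmatrix}Z&0\\EZ&Z\end{bmatrix}$.

2. The quadratic step gives $\begin{bmatrix}ZEZ&Z^2\\EZEZ&EZ^2\end{bmatrix}$.

3. The linear step with $a=\begin{bmatrix}0&0\\E^2&0\end{bmatrix}$ and $d=\begin{bmatrix}0&0\\E^{-1}&0\end{bmatrix}$ gives $\begin{bmatrix}Z^2E^{-1}&0\\F(Z)&E^2Z^2\end{bmatrix}$, where
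$$F(Z)=E\,(Z^2+EZEZE)\,E^{-1}.$$

4. The linear step with $a=\frac12\operatorname{diag}(-I,I)$ and $d=-a$ gives $X(F(Z))$.

To compose the limits, consider all maps $\gamma_\eta\circ\Psi\circ\iota$ in which $\Psi$ is a composition of $s$ maps $S_T$ with admissible $T$. Let $\mathcal R_s$ be their closure under locally uniform convergence. By continuity and Eq. (2.2), $H\in\mathcal R_s$ implies $\gamma_\eta S_TH\in\mathcal R_{s+1}$ for every admissible $T$ and every $\eta\neq0$. As $\mathcal R_{s+1}$ is closed, the limit in Eq. (2.4) may also be taken.

Repeating the four steps $r$ times shows that $Z\mapsto[A,B;X(F^r(Z))]$ belongs to $\mathcal R_{4r}$ for some $A,B$, where $F^r$ is the $r$-th iterate of $F$.

Let $\pi(Y)$ be the block $(2,3)$ of the $4\times4$ block matrix $Y$. Then $F^r$ is a locally uniform limit of maps $\pi\gamma_\eta\Psi\iota$, where $\Psi$ consists of $4r$ steps. By Lemma 2.1, some $Z_0$ has at least $2^{rn^2/3}$ regular preimages under $F^r$. The same holds for a sufficiently close map $\pi\gamma_\eta\Psi\iota$. These preimages give distinct isolated points in the intersection of the graph of $\Psi$ with the affine subspace

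$$\{(Y,Y'):\ Y\in\iota(M_n),\ \pi\gamma_\eta(Y')=Z_0\}.\qquad\square$$

Lemma 2.2 treats the input of $\Psi$ as an arbitrary matrix, whereas the method starts from $I$. The next lemma closes this gap.

**Lemma 2.3.** *For $m\ge2$, the map*

$$(T_1,\dots,T_{2m-1})\mapsto S_{T_{2m-1}}\circ\dots\circ S_{T_1}(I)$$

*from tuples of tridiagonal $m\times m$ matrices to $M_m$ is dominant.*

**Proof.** Write the matrix obtained after $j-1$ steps as $2^{j-1}U_j$, and put $K_j=-2^{j-2}T_j$. Then

$$U_1=I,\qquad U_{j+1}=U_j+U_jK_jU_j.\tag{2.5}$$

First let $K_1,\dots,K_{m-1}$ be supported on the superdiagonal, with entries $\kappa_{j,p}$ at $(p-1,p)$. We claim that $\kappa\mapsto U_m$ is dominant onto the affine space $\mathcal U$ of upper triangular matrices with unit diagonal.

Fix $2\le p\le m$. Let $A_j$ and $K_j'$ be the leading blocks of order $p-1$ in $U_j$ and $K_j$. Let $v_j$ be the part of column $p$ of $U_j$ above the diagonal. Then

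$$A_{j+1}=(I+A_jK_j')A_j,\qquad v_{j+1}=(I+A_jK_j')v_j+\kappa_{j,p}A_je_{p-1},$$

and hence

$$A_m^{-1}v_m=\sum_{j=1}^{m-1}\kappa_{j,p}\,(I+K_j'A_j)^{-1}e_{p-1}.\tag{2.6}$$

Here $A_j$ and $K_j'$ depend only on the parameters $\kappa_{i,p'}$ with $p'<p$. So the derivative of $\kappa\mapsto U_m$ is block triangular. It suffices to show, for each $p$ separately, that the vectors in Eq. (2.6) span $\mathbb C^{p-1}$ for one choice of those parameters, since they then do so generically.

Choose $K_j'=e_{p-j-1}e_{p-j}^T$ for $j\le p-2$, and $K_j'=0$ otherwise. By induction on $j\le p-1$, the matrix $A_j-I$ is supported in rows and columns of index at least $p-j$, and $(A_j)_{p-j,p-1}=1$. Also $(K_j'A_j)^2=0$. Thus the vectors in Eq. (2.6) are $e_{p-1}-e_{p-j-1}$ for $j\le p-2$, and $e_{p-1}$ for $j\ge p-1$. They span $\mathbb C^{p-1}$, which proves the claim.

Now start from an arbitrary $U\in\mathcal U$. Make one step of Eq. (2.5) with a diagonal matrix $D$, and then $m-1$ steps with subdiagonal matrices whose entries we denote by $\lambda$. By the claim, it remains to show that the resulting map of $(U,D,\lambda)$ is dominant.

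Let $\mathcal N$ be the space of strictly lower triangular matrices. By the transposed claim, there is a point $(I,0,\lambda)$ at which the derivative with respect to $\lambda$ has image $\mathcal N$. At this point, variations of $(U,D)$ give all upper triangular variations of $U+UDU$.

Each subsequent step acts on a variation by

$$H\mapsto H+HK_jU_j+U_jK_jH,$$

where $K_jU_j$ and $U_jK_j$ lie in $\mathcal N$. This operator is unipotent and preserves $\mathcal N$, so it maps a complement of $\mathcal N$ onto a complement of $\mathcal N$. The full derivative is therefore surjective. □

We can now prove the main result.

**Theorem 2.2.** *If $n,r\ge1$, $4n\le N$ and $16n+4r\le k$, then*

$$L_{\rm tri}(N,k)\ge\left\lfloor\frac N{4n}\right\rfloor\frac{rn^2}3.\tag{2.7}$$

*Moreover, $L_{\rm tri}(N,k)\ge2^{-14}kN\min\{k,N\}$ for all $N\ge1$ and $k\ge2$.*

**Proof.** Put $m=4n$ and $q=\lfloor N/m\rfloor$. We define an affine subspace $V$ of the data. For $j\ge2$, let $J_j$ consist of $q$ tridiagonal blocks of order $m$ along the diagonal, followed by zeros. The corresponding blocks of $Y_j$ evolve independently from $Y_2=I$. After the first step we use four phases.

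1. For $2m-1$ steps, the tridiagonal blocks are arbitrary.
2. For $m$ steps, $J_j=0$. In the $t$-th of these steps every block of $b_j$ equals $e_t$.
3. For $4r$ steps, every block of $J_j$ runs through the matrices $T_1,\dots,T_{4r}$ of Lemma 2.2.
4. Phase 2 is repeated.

All unspecified data are zero. In total we have used $4m+4r\le k$ steps.

A step with $J_j=0$ doubles $Y_j$. Let $W_1,\dots,W_q$ be the blocks at the end of phase 2. Up to fixed nonzero factors, the corrections of phase 2 are the columns of the $W_i$, and those of phase 4 are the columns of the $\Psi(W_i)$. Hence a linear function of the corrections equals

$$\big((W_1,\Psi(W_1)),\dots,(W_q,\Psi(W_q))\big)$$

on $V$. By Lemma 2.3, the closure of its image is the product of $q$ copies of the graph of $\Psi$. By Lemma 2.2, this product meets an affine subspace in at least $2^{qrn^2/3}$ isolated points. Theorem 2.1 gives Eq. (2.7).

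If $\min\{k,N\}\ge32$, choose $n=\lfloor\min\{k,N\}/32\rfloor$ and $r=\lfloor k/8\rfloor$. Then $qn\ge N/8$, $r\ge k/10$ and $n\ge\min\{k,N\}/64$. Since $3\cdot8\cdot10\cdot64<2^{14}$, the second assertion follows.

If $\min\{k,N\}<32$, it is enough to show that $L_{\rm tri}(N,k)\ge(k-1)N$. For $j\ge2$, the monomial $(J_j)_{ii}(b_j)_i$ occurs in $(u_j)_i$ and in no other coordinate of any correction. So $(k-1)N$ outputs are linearly independent modulo affine functions. Each multiplication or division increases the dimension of the span of the computed functions by at most one, which gives the bound. □

**Remark 2.1.** Let $\omega$ be the exponent of matrix multiplication over $\mathbb C$. Direct evaluation of Eq. (1.2) gives $L_{\rm tri}(N,k)=O(kN^{\omega+\varepsilon})$ for every $\varepsilon>0$. Thus, for $k\ge N$, the exponent $2$ in our bound $\Omega(kN^2)$ cannot be increased without proving $\omega>2$.

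## 3. Comparison of the costs of classical and inverse-free Newton's methods

By an *exact implementation* we mean an algorithm which, for given $N$ and $k$, obtains the corrections from the data by a bounded number of arithmetic operations and comparisons of real numbers.

Suppose that it is correct on a nonempty open set of data. It has finitely many branches, each followed on a semialgebraic set, so one branch is followed on a nonempty open subset. The rational functions computed on that branch coincide with the corrections. Lower bounds for $L$ therefore apply to the algorithm.

We now show that very well-behaved functions already produce an open set of data. Fix $x_1=(1,\dots,1)$. Let $\mathcal F_N$ be the class of $C^\infty$ functions $f:\mathbb R^N\to\mathbb R^N$ such that

$$f(0)=0,\qquad f'(x_1)=I,\qquad\|f'(x)-I\|_\infty\le\tfrac1{10}\quad\text{for all }x.$$

Let $\mathcal F_N^{\rm tri}$ consist of those $f\in\mathcal F_N$ for which $f'(x)$ is tridiagonal for all $x$.

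**Proposition 3.1.**

*i) For $f\in\mathcal F_N$, both methods converge from $x_1$ (with $Y_1=I$) to $0$ at least quadratically, in the sense of [11].*

*ii) For every $k$, the data produced by $\mathcal F_N^{\rm tri}$ contain a nonempty open subset of the tridiagonal data with $J_1=I$. The same holds for $\mathcal F_N$ and dense data.*

**Proof.** i) We have $\|f(x)-x\|_\infty\le\|x\|_\infty/10$, so a step of Eq. (1.1) multiplies $\|x\|_\infty$ by at most $2/9$. For Eq. (1.2) and any matrix $M$,

$$I-MY_{j+1}=(I-MY_j)^2+MY_j(J_j-M)Y_j.\tag{3.1}$$

With $M=I$, induction gives $\|I-Y_j\|_\infty\le1/4$. Hence $\|x_{j+1}\|_\infty\le\frac38\|x_j\|_\infty$.

With $M=f'(0)$, the numbers $\rho_j=\|I-MY_j\|_\infty\le3/8$ satisfy $\rho_{j+1}\le\rho_j^2+o(1)$, so they tend to $0$. Now Theorems 1.1 and 2.3 of [11] apply.

ii) Let $\varphi(0)=0$ and $\varphi'(t)=1+\frac1{20}\tanh(t-1)$, and let $f_0$ apply $\varphi$ to each coordinate. The iterates for $f_0$ have the form $x_j=t_jx_1$, $Y_j=y_jI$. The function $\varphi$ is increasing and strictly convex. Hence $t_j>0$ and $0<y_j\varphi'(t_j)\le1$ imply $0<y_{j+1}\varphi'(t_j)\le1$ and $0<t_{j+1}<t_j$. By induction, $t_1>t_2>\dots>0$.

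Choose smooth functions $\chi_1,\dots,\chi_k$ with disjoint compact supports in $(0,\infty)$, such that $\chi_j=1$ near $t_j$. Given tridiagonal data close to those of $f_0$, define $x_2,\dots,x_k$ by the recurrence in Eq. (1.2). For $x=(\xi_1,\dots,\xi_N)$ put

$$\ell_j(x)=b_j-f_0(x_j)+(J_j-f_0'(x_j))(x-x_j),$$

$$(f(x))_i=\varphi(\xi_i)+\sum_{j=1}^k(\ell_j(x))_i\prod_{|h-i|\le1}\chi_j(\xi_h),$$

where $h$ ranges over $\{1,\dots,N\}$. Then $f(x_j)=b_j$, $f'(x_j)=J_j$ and $f(0)=0$.

The $i$-th coordinate of $f$ depends only on the $\xi_h$ with $|h-i|\le1$, and the added terms have compact support in these variables. The coefficients of $\ell_j$ tend to zero as the data approach those of $f_0$. Hence $f\in\mathcal F_N^{\rm tri}$ for all sufficiently close data. For dense data, take the product over all $h$. □

### 3.1. Comparison for tridiagonal Jacobi matrices

For $f\in\mathcal F_N^{\rm tri}$ the Jacobi matrices are strictly diagonally dominant. Gaussian elimination without pivoting solves each Newton system with at most $5N$ multiplications and divisions. Together with Theorem 2.2 and Proposition 3.1, this gives the following separation.

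**Corollary 3.1.** *Let $k\ge2$, and take either initial matrix in Eq. (1.3). Every exact implementation of $k$ steps of inverse-free Newton's method that is correct on $\mathcal F_N^{\rm tri}$ performs at least $2^{-14}kN\min\{k,N\}$ multiplications and divisions for some function in this class. For every function in the class, $k$ steps of classical Newton's method need at most $5kN$.*

### 3.2. Comparison for dense Jacobi matrices

Here both methods can be implemented with $O(kN^{\omega+\varepsilon})$ operations, see [4]. We show that for $k\ge2\log_2N$ the inverse-free method cannot have a smaller exponent. We need two known results.

**Theorem 3.1.**

*i)* ([1]) *Every polynomial $g$ satisfies $L(\nabla g)\le3L(g)$.*

*ii)* ([13]) *For $n\ge2$ and $p\ge1$, the trilinear form $\sum_{i=1}^p\operatorname{tr}(P_iQ_iR_i)$ in independent $n\times n$ matrices has border rank at least $pn^\omega$.*

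**Theorem 3.2.** *Let $N\ge8$ and $k>\log_2N$. Let $g$ be any one coordinate of $x_1-x_{k+1}$, viewed as a polynomial in the dense data with $J_1=Y_1=I$. Then*

$$L(g)\ge\frac16\,(k-\log_2N)\left(\frac N8\right)^\omega.$$

*In particular, this bounds the worst-case cost of every exact implementation that is correct on $\mathcal F_N$.*

**Proof.** Choose $n=2^s$ with $N/8<n\le N/4$, and put $p=k-s-2\ge k-\log_2N$. We use only the leading $4n\times4n$ part of the matrices, divided into $4\times4$ blocks.

After the first step, make $p+1$ steps in the normalization of Eq. (2.5). Let $K_i$ have blocks $P_i,\widetilde Q_i,R_i$ at $(1,2),(2,3),(3,4)$, and zeros elsewhere. Put

$$Q_i=\widetilde Q_i-\sum_{h<i}\widetilde Q_h,$$

which is an invertible linear change of variables. Since $(K_iU_i)^4=0$,

$$U_{i+1}^{-1}=U_i^{-1}-K_i+K_iU_iK_i-K_iU_iK_iU_iK_i.$$

The block $(2,3)$ of $U_i$ is $\sum_{h<i}\widetilde Q_h$. So the blocks $(1,2)$, $(3,4)$ and $(1,4)$ of $U_{p+2}^{-1}$ are

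$$-\sum_iP_i,\qquad-\sum_iR_i,\qquad-\sum_iP_iQ_iR_i.$$

Choose $P_{p+1}$ and $R_{p+1}$ so that the first two sums vanish, and set $Q_{p+1}=0$. Then the block $(1,4)$ of $U_{p+2}$ is

$$X=\sum_{i=1}^pP_iQ_iR_i.$$

In the remaining $s$ steps use $J_j=\operatorname{diag}(A^{-1}(I-a),0,0,(I-a)B^{-1})$. Here $A$ and $B$ are the first and last diagonal blocks of $Y_j$, which do not depend on the variables. As in Eq. (2.3), the corner block changes by $X\mapsto aX+Xa$, while $A$ and $B$ are multiplied by $I+a$.

Let $\Sigma$ be the cyclic shift of order $n$, and take $a=\frac12\Sigma^{2^t}$ for $t=0,\dots,s-1$. Each $I+a$ is invertible. The final corner block is a nonzero multiple of

$$\Sigma^{-1}\sum_{h=0}^{n-1}\Sigma^{-h}X\Sigma^h.$$

Every diagonal entry of the sum equals $\operatorname{tr}X$.

Take $b_j=0$ for $j<k$, and let $b_k$ be a suitable unit vector. By permutation symmetry we may choose which coordinate $g$ is. We obtain constant data $\zeta_0$ and linear maps $\lambda_1,\lambda_2,\lambda_3$ such that

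$$g\big(\zeta_0+\lambda_1(P)+\lambda_2(Q)+\lambda_3(R)\big)=c\sum_{i=1}^p\operatorname{tr}(P_iQ_iR_i),\qquad c\ne0.\tag{3.2}$$

Take a program for $\nabla g$ of cost at most $3L(g)$, and a point $\zeta$ at which it does not divide by zero. As in [15], expand all its results at $\zeta$. The quadratic Taylor term of a product or quotient is a linear combination of earlier quadratic terms and one new product of two linear forms. After polarization, it follows that the trilinear form $g'''(\zeta)$ has rank at most $6L(g)$.

Such points $\zeta$ are dense, so $g'''(\zeta_0)$ has border rank at most $6L(g)$. Restricting its three arguments by $\lambda_1,\lambda_2,\lambda_3$ gives the form in Eq. (3.2). Hence $6L(g)\ge pn^\omega$. □

## 4. Limits of the matrix-vector improvement

The unrolled scheme of [11] evaluates $u_i=Y_{i+1}b_i$ recursively from

$$Y_{j+1}v=Y_j\big(2v-J_j(Y_jv)\big).$$

For $u_i$ it uses $2^{i-j}$ products with $J_j$, $j\le i$, and $2^i$ products with $Y_1$. Over $k$ steps this makes $2^{k-j+1}-1$ products with $J_j$ and $2^{k+1}-2$ with $Y_1$.

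In this section $Y_1,J_1,\dots,J_k$ are arbitrary real matrices, and we count $Y_1$ among the data. An algorithm knows the vectors $b_j$. It can access each matrix $M$ only by requesting $Mv$ or $M^Tv$ for adaptively chosen $v$. All other computation is free.

**Theorem 4.1.** *Let $N,k\ge1$. For all data outside a proper algebraic subset, a deterministic algorithm that returns the exact corrections in a neighbourhood of these data requests at least*

*i) $\min\{N,\,2^{k-j+1}-1\}$ products with $J_j$ or $J_j^T$, for each $1\le j\le k$,*

*ii) $\min\{N,\,2^{k+1}-2\}$ products with $Y_1$ or $Y_1^T$.*

*One algorithm attains all these bounds simultaneously. The bounds for $j\ge2$ remain true if $Y_1$ and $J_1$ are fixed and known, provided that $Y_2$ is nonsingular.*

**Proof.** To attain the bounds, run the unrolled scheme, but first read with $N$ products every matrix that would be used more than $N$ times.

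For the lower bound, let $M$ be one of the matrices. Suppose that the algorithm requests $Mv_1,\dots,Mv_s$ and $M^Tw_1,\dots,M^Tw_t$. Let $\Pi_v$ and $\Pi_w$ be the orthogonal projections onto the orthogonal complements of these two families. Adding a small matrix $\Pi_wH\Pi_v$ to $M$ changes no answer, and so it changes no correction.

For any vectors $c_i$, the gradient $G$ of $\sum_ic_i^Tu_i$ with respect to $M$ therefore satisfies $\Pi_wG\Pi_v=0$. Hence

$$\operatorname{rank}G\le s+t.$$

The minors of $G$ are real polynomials in the data and the $c_i$. So it suffices to find one complex choice for which $G$ has the required rank.

Let $M=J_j$, or put $j=0$ if $M=Y_1$. Take all $J_i=I$ and $Y_1=I-R$ with $R$ diagonal, so that $Y_i=I-R^{2^{i-1}}$. The diagonal entries $z_a$ of $R^{2^j}$ can be prescribed freely. A variation $H$ of $M$ gives $\dot Y_{j+1}=-Y_jHY_j$ if $j\ge1$, and $\dot Y_1=H$ if $j=0$. Differentiating the subsequent steps gives

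$$(\dot Y_{i+1})_{ab}=(\dot Y_{j+1})_{ab}\sum_{h=0}^{m_i-1}z_a^hz_b^{m_i-1-h},\qquad m_i=2^{i-j}.\tag{4.1}$$

For $\max\{j,1\}\le i\le k$ choose disjoint sets $\Lambda_i\subset\{1,\dots,N\}$ with $|\Lambda_i|\le m_i$ and total size $\min\{N,\sum_im_i\}$. This total is the asserted bound. On $\Lambda_i$ let the $z_a$ be distinct roots of $z^{m_i}=2$, and elsewhere let $z_a=0$. Let $b_i=c_i$ be the indicator vector of $\Lambda_i$, and let the other $b_i,c_i$ vanish.

For $a,b\in\Lambda_i$, the sum in Eq. (4.1) is nonzero exactly when $a=b$. Since no $z_a$ equals $1$, the diagonal matrices $Y_1,\dots,Y_{j+1}$ are nonsingular. Thus $G$ is diagonal, with nonzero entries exactly on $\bigcup_i\Lambda_i$, and it has the required rank.

For the last assertion, let $j\ge2$. For nonsingular $T$, the substitution

$$(Y_i,J_i,b_i)\mapsto(Y_iT,\;T^{-1}J_i,\;T^{-1}b_i),\qquad i\ge2,$$

preserves the recurrence from the second step on, the corrections $u_2,\dots,u_k$, and the rank of $G$. It turns the matrix $Y_2$ of our example into any prescribed nonsingular matrix. □

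**Remark 4.1.** If $N\ge2^{k+1}-2$, the bounds add up to $\sum_{j=1}^k(2^{j+1}-1)$. In this range, not one product of the scheme in [11] can be saved for generic data. The last assertion of the theorem covers both choices in Eq. (1.3) when $J_1$ is nonsingular, because the eigenvalues of $J_1Y_1$ then lie in $(0,1]$.

## 5. Conclusions

For tridiagonal Jacobi matrices, every exact implementation of inverse-free Newton's method is in the worst case more expensive than classical Newton's method by a factor $\Omega(\min\{k,N\})$. For dense Jacobi matrices and $k\ge2\log_2N$, no exact implementation has a smaller exponent than matrix multiplication. For generic data and $N\ge2^{k+1}-2$, the unrolled scheme of [11] uses the least possible number of matrix-vector products.

These results concern exact iterates and classes of functions. They do not cover methods that truncate $Y_j$, or algorithms designed for a single function such as Broyden's. The constant in Theorem 2.2 is small, so the tridiagonal separation is asymptotic and does not predict timings for a few steps. For $k\le N$, the order of $L_{\rm tri}(N,k)$ remains open between $k^2N$ and $\min\{2^kN,\,kN^{\omega+\varepsilon}\}$.
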